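\documentclass[10pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\eps}{\varepsilon}
\newcommand{\dsb}[1]{{\left[\!\left[#1\right]\!\right]}}
\newcommand{\Loss}{\textrm{Loss}}

\begin{document}

\title{A Short Proof of the Error Bound\\ for Matryoshka Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Grossmann's bound on the expected training
error of the \emph{matryoshka}, a decision tree whose nodes are
recursively decision trees. The proof is an induction on the nesting
level, with one formula for the base case and one for the step. It
neither expands the classifier over its paths nor computes its weights.
We also prove that this bound improves on that of a plain tree, a fact
originally read from plots, and we put it in closed form: with $T$
weak classifiers of edge $\eps$, nested two by two, the error is at most
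$1/(4\eps^{4}T)$.
\end{abstract}

\section{Introduction}

Boosting combines weak classifiers into an accurate one, and the way
they are arranged determines how many are needed. In a
sequence, as in Adaboost~\cite{FS,SS}, the bound on the training error
falls exponentially with their number $T$. In a decision tree, it
falls like a small power of $T$~\cite{KM}. Branching programs, in which
paths may merge, lie between the two~\cite{MM}.

Grossmann~\cite{G06} proposed another arrangement, for probabilistic
weak classifiers: a tree whose nodes are trees, and so on through $L$
levels. Let $\eps$ be the edge of the weak learner, let
$\rho=\sqrt{1-4\eps^{2}}$, and put\footnote{In~\cite{G06}, $F(T,r)$ is
written $1/(T\,B(T,r))$, with $B$ the beta function.}
\[
F(T,r)=\prod_{t=1}^{T}\frac{t-1+r}{t},\qquad
f(r)=F(2,r)=\frac{r(1+r)}{2}.
\]
His main result concerns the \emph{2-matryoshka}, in which every tree
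has two nodes, so that there are $T=2^{L}$ weak classifiers. Its expected
training error satisfies
\begin{equation}
E(\Loss)\le M_{2}(T,\rho)\stackrel{\Delta}{=}f^{L}(\rho),\label{eq:main}
\end{equation}
where $f^{L}$ is the $L$-th iterate of $f$, and this is far below the
bound $F(T,\rho)$ of a plain tree. More generally, if the trees of level
$k$ have $T_{k}$ nodes, then
\begin{equation}
E(\Loss)\le F(T_{L},F(T_{L-1},\ldots F(T_{1},\rho)\ldots)).\label{eq:general}
\end{equation}

The derivation in~\cite{G06}, the only one we know of, expands the loss
of a plain tree over its leaves and telescopes a product of normalizing
constants along each path. It then solves for the optimal weights,
invokes an inequality on the resulting square roots, and bounds the loss
of a tree of any size. This bound, derived for nodes with two possible
outputs, is finally applied to nodes that are trees, without a separate
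argument. The comparison with the plain tree is numerical.

We prove (\ref{eq:main}) directly, by treating a sub-tree as a black box
with a random score. Attaching one box to another changes the
exponential loss in a way that does not depend on what the boxes
contain. Paths, products of normalizing constants, formulas for the
weights and the bound for large plain trees are then unnecessary, and
nesting needs no further justification.

The ingredients are known. The exponential loss and its one-round
estimate are those of Adaboost~\cite{FS,SS}. Extending the heaviest leaf
is the argument of~\cite{KM,G06}. Adding a score on only a part of the
inputs is the basic step of~\cite{FM,G04,HNN,MNW}, and calling a booster
recursively goes back to Schapire~\cite{S90}. Our contribution is the
shorter route from these ideas to (\ref{eq:main}) and
(\ref{eq:general}), together with a proof of the comparison.

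Section~\ref{sec:weak} gives the base case and Section~\ref{sec:graft}
the step. In Section~\ref{sec:mat}, we conclude the induction and
compare the bounds.

\section{Probabilistic weak learner\label{sec:weak}}

Fix examples $(X_{n},y_{n})$, $1\le n\le N$, with $y_{n}=\pm1$. Given
weights $D(n)\ge0$ of sum one, draw $n$ according to $D$ and write
$(X,y)=(X_{n},y_{n})$. Expectations are over $n$ and over the run-time
randomness of the trained classifiers. As in the bounds of~\cite{G06},
distinct nodes use independent randomness, and training uses the exact
branching probabilities.

\begin{description}
\item[Definition:] A \emph{probabilistic weak learner} with edge
$0<\eps\le\frac12$ returns, for every $D$, a randomized classifier
$h=h(X)\in\{-1,+1\}$ with $P(h\ne y)\le\frac12-\eps$, that is,
$E(yh)\ge2\eps$.

\item[Definition:] A \emph{block} is a randomized procedure that, on
input $X$, returns a score $H$ and leaves by one of finitely many
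\emph{exits}. Its \emph{cost} is $C_{D}(H)=E(e^{-yH})$.
\end{description}

A block predicts the sign of its score. Since $e^{-yH}\ge1$ whenever
$yH\le0$, we have $E(\Loss)\le C_{D}(H)$, however ties are broken. It is
therefore enough to bound costs.

A \emph{weak block} leaves by the exit $h$, with score $\alpha_{+}$ if
$h=+1$ and $-\alpha_{-}$ if $h=-1$. The two weights are chosen to minimize
the cost.\footnote{A weight is infinite when only one class reaches its
exit. We set $e^{-\infty}=0$, ignore events of probability zero, and
never alter a score once it is infinite. For $\eps=\frac12$, this
gives the cost $0=\rho$.} To bound a minimum, one trial value suffices.
For $\eps<\frac12$, try $\alpha_{+}=\alpha_{-}=\alpha$, where
$e^{\pm\alpha}=(1\pm2\eps)/\rho$. As $yh=\pm1$, the weak block satisfies
\begin{equation}
C_{D}(H)\le E\left(e^{-\alpha yh}\right)
=\frac{1-2\eps E(yh)}{\rho}\le\frac{1-4\eps^{2}}{\rho}=\rho.\label{eq:base}
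\end{equation}
The value $\alpha$ appears only in the proof, so the algorithm need not
know $\eps$.

\section{Boosting by grafting\label{sec:graft}}

Trees grow by a single operation, which we call \emph{grafting}. Take a
block $H$ with $t$ exits. If $A$ is the event of leaving by a given exit,
then the share of that exit in the cost is
\[
m=\sum_{n}w(n),\qquad\textrm{where}\quad
w(n)=D(n)\,E\left(\dsb{A}e^{-yH}\mid n\right)
\]
and $\dsb{A}$ is the indicator of $A$. The shares add up to $C_{D}(H)$, so
we may choose an exit with $m\ge C_{D}(H)/t$. Train a block $G$ with the
weights $D'=w/m$ (with any weights if $m=0$). Inputs that take the chosen
exit now continue through $G$, add its score to their own, and leave by
its exits.

Suppose that $C_{D'}(G)\le r\le1$. Given $n$, the score $G$ is independent
of $(A,H)$. The share $m$ is thus replaced by
$\sum_{n}w(n)E(e^{-yG}\mid n)=m\,C_{D'}(G)$, while the other shares do not
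change. Hence
\begin{equation}
C_{D}\left(H+\dsb{A}G\right)\le C_{D}(H)-m+mr
\le C_{D}(H)\,\frac{t-1+r}{t}.\label{eq:step}
\end{equation}

Two comments relate this operation to the algorithms of~\cite{G06}:
\begin{itemize}
\item In a tree of weak blocks, $w(n)$ is $D(n)$, times the probability
that $X_{n}$ reaches the leaf, times its exponential loss there. So $D'$
is the weighting of~\cite[Sec.~4]{G06}, and grafting is the greedy step
used there. Trying every exit and keeping the best result also
satisfies~(\ref{eq:step}).
\item If all exits are merged before each graft, then $t=1$ and each weak
block multiplies the cost by at most $\rho$. This is the probabilistic
Adaboost of~\cite[Sec.~3]{G06}, with its bound $\rho^{T}$.
\end{itemize}

\section{Matryoshka decision trees\label{sec:mat}}

To use a tree as a node, we \emph{collect} its leaves: we sort them into
two exits, by any rule, and keep the score as it is. The cost depends
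only on the score, so collecting does not change it.

\subsection{Bound for the 2-matryoshka\label{sub:two}}

A 2-matryoshka of level $0$ is a weak block. To build one of level $L+1$,
train one of level $L$, graft onto it a second one of level $L$, and
collect the three leaves.

We show that, \emph{for every} $D$, the cost at level $L$ is at most
$r=f^{L}(\rho)$, a number in $[0,1]$. For $L=0$, this is
Eq.~(\ref{eq:base}). If it holds at level $L$, then it holds for both
halves of a matryoshka of level $L+1$, each with its own training
weights. By Eq.~(\ref{eq:step}) with $t=2$, the cost of the whole is at
most
\[
r\cdot\frac{1+r}{2}=f^{L+1}(\rho).
\]
This completes the proof of Eq.~(\ref{eq:main}).\hfill$\square$

\subsection{Bound for nested trees of any size}

In general, a matryoshka of level $k$ is built from $T_{k}$ matryoshki of
level $k-1$: train the first, graft the others one at a time, and collect
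the leaves. Each graft adds one exit, so Eq.~(\ref{eq:step}) applies with
$t=2,\ldots,T_{k}$. If the cost at level $k-1$ is at most $r\le1$ for
every $D$, then the cost at level $k$ is at most
\[
r\prod_{t=2}^{T_{k}}\frac{t-1+r}{t}=F(T_{k},r)\le1.
\]
Starting from Eq.~(\ref{eq:base}), this proves Eq.~(\ref{eq:general}). The
plain tree is the case $L=1$.\hfill$\square$

\subsection{Comparison with the plain tree}

We now prove what the plots of~\cite{G06} indicate. Let $0<\rho<1$ and
$T=2^{L}$.

\paragraph{Size of the gain:}
Put $g(r)=r/(1-r)^{2}$ for $0<r<1$. From $1-f(r)=(1-r)(2+r)/2$, we get
\[
g(f(r))=\frac{2(1+r)}{(2+r)^{2}}\,g(r)\le\frac{g(r)}{2}.
\]
Iterating, and using $r\le g(r)$ and
$1-\rho=4\eps^{2}/(1+\rho)\ge2\eps^{2}$, yields
\begin{equation}
M_{2}(T,\rho)\le\frac{\rho}{(1-\rho)^{2}\,T}\le\frac{1}{4\eps^{4}T}.\label{eq:closed}
\end{equation}
The order $1/T$ is exact for $M_{2}$, because $f(r)\ge r/2$. For the plain
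tree, Bernoulli's inequality $1+\rho/t\ge(1+1/t)^{\rho}$ gives
\[
F(T,\rho)=\frac{\rho}{T}\prod_{t=1}^{T-1}\left(1+\frac{\rho}{t}\right)
\ge\rho\,T^{\rho-1},
\qquad\textrm{so that}\qquad
\frac{M_{2}(T,\rho)}{F(T,\rho)}\le\frac{T^{-\rho}}{(1-\rho)^{2}}.
\]
Nesting thus raises the exponent of decay from $1-\rho$, which is about
$2\eps^{2}$ for a small edge, to $1$.

\paragraph{Gain at every size:}
The factors $2j-1$ and $2j$ of $F(2S,r)$ have the product
\[
\frac{2j-2+r}{2j-1}\cdot\frac{2j-1+r}{2j}
=\frac{j-1+f(r)}{j}+\frac{(j-1)\,r(1-r)}{j(2j-1)}.
\]
Multiplying over $1\le j\le S$ shows that $F(2S,r)\ge F(S,f(r))$ for
$0<r<1$, strictly if $S\ge2$. Repeating this until the first argument is
$1$, we obtain
\begin{equation}
F(2^{k},r)\ge f^{k}(r),\qquad\textrm{strictly if }k\ge2.\label{eq:best}
\end{equation}
In particular, $M_{2}(T,\rho)<F(T,\rho)$ as soon as $T\ge4$. Moreover, in
any factorization of $T=2^{L}$, all factors are powers of two. Since $f$ is
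increasing, applying Eq.~(\ref{eq:best}) at each level shows that the
2-matryoshka minimizes the bound~(\ref{eq:general}) over all these
factorizations.

\subsection{Why collected leaves keep their scores}

The output of a collected node is not spelled out in~\cite{G06}. The
following example, which is not used above, explains our convention. Take
two equally weighted examples with opposite labels, and weak classifiers
that are right on each with probability $\frac12+\eps<1$. Build a two-node
tree, grafting at the exit $+$. Its cost is exactly $f(\rho)$, and its
leaves $(-)$, $(+,-)$ and $(+,+)$ have the scores $-\alpha$, $0$ and
$2\alpha$.

A leaf with score $z$, reached by the two examples with probabilities
$p_{+}$ and $p_{-}$, has the share $\frac12(p_{+}e^{-z}+p_{-}e^{z})$. Each of
the three scores is the unique minimizer $\frac12\log(p_{+}/p_{-})$ of its
share. Any relabeling of the leaves by only two scores therefore costs more
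than $f(\rho)$. So passing the value $F(2,\rho)$ to the outer tree, as is
done in~\cite{G06}, presupposes that scores are kept. If, instead, each
sub-tree were replaced by its predicted label, with ties going to its first
node, then every level would reproduce the first weak classifier, and the
error would stay at $\frac12-\eps$.

\section{Discussion and conclusions}

The matryoshka bound follows from two facts: a weak block costs at most
$\rho$, and a block of cost at most $r$, grafted at the heavier of two
exits, multiplies the cost by at most $(1+r)/2$. Changing the number of
exits in the same inequality gives the bounds of~\cite{G06} for Adaboost,
for plain trees and for all other nestings.

Like the original results, ours concern the training error with exact
branching probabilities, and our comparison of architectures is a
comparison of their upper bounds. The effect of estimating these
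probabilities is not addressed here. Also, since the proof allows any rule
for collecting leaves, that rule can be chosen for another purpose, such as
reducing the number of weak classifiers evaluated at run-time.

\end{document}
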